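\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Csp}{C_{\mathrm{sp}}}
\newcommand{\bb}{\boldsymbol{b}}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{rem}[defn]{Remark}

\begin{document}
\begin{frontmatter}

\title{Hierarchical matrix approximability of inverse M-matrices\\
on bounded-degree graphs without large clique minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Monotone discretizations of convection-diffusion problems produce nonsymmetric M-matrices. Consider an M-matrix of order $N$ and condition number $\kappa$ whose graph has bounded degree and no $K_q$ minor. We prove that, after a renumbering, its inverse and its LU factors can be approximated to accuracy $\delta$ by hierarchical matrices whose rank and sparsity constant are polynomial in $q$ and $\log(N\kappa/\delta)$. Nothing else is assumed about the entries. Conversely, every graph with a $K_q$ minor carries a polynomially conditioned M-matrix whose inverse requires a product of rank, sparsity constant and depth of order at least $q/\log q$. The largest clique minor therefore decides which bounded-degree patterns are compressible for all M-matrices. For algebraically upwinded finite elements on quasi-uniform planar meshes, under the usual coercivity condition, we obtain the storage bound $O(N\log^6N\log^2(N/\delta))$ uniformly in the P\'eclet number. The convection field and its divergence are assumed bounded, but the field may be rough, vanish or recirculate. The proof replaces the Caccioppoli inequality by a crossing inequality for loop-erased walks, and the clusters follow a random spanning tree. These are existence results: the cost of constructing the approximations is not estimated.
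\end{abstract}

\end{frontmatter}

\section*{Introduction}

Hierarchical matrices \cite{Hackbusch} store a dense matrix as a collection of low-rank blocks. For uniformly elliptic problems, the inverse of the finite element matrix can be approximated in this format \cite{BH,Boerm,FMP}, and so can its LU factors \cite{Beb07,FMP}. Graded meshes are studied in \cite{AFM} and high-contrast diffusion in \cite{Beb16}. The proofs iterate a Caccioppoli inequality on geometrically separated clusters, and the constant in that inequality deteriorates when convection dominates.

Le Borne \cite{LB03,LB05} observed that compression can be restored by adapting the partition to the flow. Saunier, Agelas, Anciaux Sedrakian, Ben Gharbia and Claeys \cite{SAABC} gave this idea a theoretical basis. They cluster the unknowns in tubes of streamlines and prove a P\'eclet-uniform Caccioppoli inequality on such tubes. Their field must be $C^1$ and nowhere zero, and all streamlines must cross a common section once. Their tubes also span the whole domain. For a constant field on a square, the condition $\mathrm{diam}(\tau)\le2\eta\,\mathrm{dist}(\tau,\sigma)$ then leaves a fixed fraction of the entries in inadmissible blocks, so the estimates do not yield quasi-linear storage. Deeper cluster trees and domains with holes are left open in \cite{SAABC}.

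Behind these works lies a more general question. Does \emph{every} flow, on an unstructured mesh, have a cluster tree that makes the discrete inverse a hierarchical matrix of small rank? We answer it for discretizations that produce M-matrices. The answer depends on the topology of the mesh and not on the regularity of the flow. In the following summary, $N$ is the order of the matrix, $\kappa$ its condition number, $\delta$ the accuracy and $\LL=\log_2(4N\kappa/\delta)$.

\begin{itemize}
\item We prove a \textbf{crossing inequality} for all M-matrices (Proposition \ref{prop:cross}). The total weight of two families of disjoint paths is exponentially small in the number of pairs of paths that meet.
\item We replace streamlines by the branches of a random spanning tree drawn from the matrix, and number the unknowns along this tree.
\item If the graph of an M-matrix has maximum degree $\Delta$ and no $K_q$ minor, we show that its \textbf{inverse and LU factors} have hierarchical approximations of logarithmic depth, rank $O(q^4\LL^5)$ and sparsity constant $O(\Delta q^6\LL^9)$ (Theorem \ref{thm:main}). The constants are absolute. For fixed $q$ and $\Delta$, the bounds improve to $O(\LL\log^2N)$ and $O(\LL\log^3N)$.
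\item We prove a \textbf{converse} (Theorem \ref{thm:lower} and Corollary \ref{cor:char}). A family of bounded-degree graphs admits polylogarithmic bounds for all M-matrices if and only if its clique minors have polylogarithmic size.
\item For the coercive model problem of \cite{SAABC} in two dimensions, with algebraic upwinding, we deduce quasi-linear storage uniformly in the P\'eclet number (Corollary \ref{cor:cd}). Stagnation points, closed streamlines and holes are allowed.
\end{itemize}

The sign condition is a real restriction. It generally excludes streamline diffusion methods, and also the unstabilized Galerkin method of \cite{SAABC} at large mesh P\'eclet numbers. Note also that planar M-matrices have sparse LU factors by nested dissection \cite{LRT}, and that M-matrix systems can be solved iteratively in nearly linear time \cite{AJSS}. Neither fact provides blocks of polylogarithmic rank in the inverse.

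Several tools come from other fields. The expression of minors by loop-erased walks is due to Fomin \cite{Fomin}, and the link between such walks and spanning trees to Wilson \cite{Wilson}. For uniform spanning trees of planar lattices, crossing exponents that grow quadratically with the number of branches appear in \cite{ABNW}. Our alternating layers are a weighted form of those of Thorup \cite{Thorup}. The count of inadmissible blocks uses small clique minors \cite{FJTW,KS} and random sampling in the manner of \cite{CS}. Ordered matrices with few blocks of high exact rank are studied in \cite{TW4}.

Section \ref{sec:setting} fixes the notation. Section \ref{sec:general} establishes the crossing inequality and defines the numbering, with no assumption on the graph. Section \ref{sec:minor} proves the approximation theorem and its converse. Section \ref{sec:appl} returns to convection-diffusion, and Section \ref{sec:concl} lists what remains open.

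\section{Problem setting}\label{sec:setting}

The motivating problem is
\begin{equation}\label{eq:pde}
-\epsilon\Delta u+\bb\cdot\nabla u+\beta u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
with $\epsilon$ arbitrarily small. Until Section \ref{sec:appl}, we retain only the sign pattern and the graph of its discretization, and the letter $\Delta$ denotes a vertex degree.

Let $\cI$ be a set of $N\ge2$ indices. We write $A(I,J)$ for the submatrix with rows $I$ and columns $J$, and $A[Y]=A(Y,Y)$. The empty determinant is $1$. Norms are spectral norms, $\log$ is the binary logarithm, and $C,c$ are positive absolute constants unless stated otherwise.

An \emph{M-matrix} is an invertible matrix $A\in\mathbb{R}^{\cI\times\cI}$ with nonpositive off-diagonal entries and $A^{-1}\ge0$ entrywise. We use the following classical facts \cite[Chapter 6]{BP}. A matrix with nonpositive off-diagonal entries is an M-matrix if and only if its eigenvalues have positive real parts. If $A=\Id-B$ with $B\ge0$, this means that $B$ has spectral radius less than $1$. Principal submatrices of an M-matrix are M-matrices and have positive determinants. For any numbering of $\cI$, the factorization $A=LU$ with $L$ unit lower triangular exists, and both factors are M-matrices.

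The \emph{graph} of $A$ joins $x\ne y$ when $A(x,y)\ne0$ or $A(y,x)\neq0$. A graph has a \emph{$K_q$ minor} if it contains $q$ disjoint connected vertex sets that are pairwise joined by edges. Planar graphs have no $K_5$ minor. Graphs drawn on a fixed compact surface have no $K_q$ minor for some $q$ depending on the surface.

A \emph{cluster tree} of depth $p$ is a sequence of nested partitions of $\cI$, indexed by levels $0,\dots,p$. It starts from $\{\cI\}$, and each cluster above the last level has one or two sons. A \emph{block partition} $P$ is obtained from $\cI\times\cI$ by recursively replacing some blocks $\tau\times\sigma$ by all products of a son of $\tau$ and a son of $\sigma$. Its \emph{sparsity constant} $\Csp$ is the largest number of blocks of one level that share a row cluster or share a column cluster. We denote by $\cH(P,r)$ the set of matrices of rank at most $r$ on every block of $P$. Each row and each column meets at most $\Csp(p+1)$ blocks, so such a matrix is stored with
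\begin{equation}\label{eq:storage}
2r\,\Csp\,(p+1)\,N
\end{equation}
numbers. It is applied to a vector with a proportional number of operations.

We now fix an M-matrix $A$ and an accuracy $\delta\in(0,1)$, and put $\kappa=\|A\|\,\|A^{-1}\|$. Our estimates are invariant under scaling, so we assume $\|A\|=1$. Then $B:=\Id-A$ is nonnegative and $G:=A^{-1}=\sum_{j\ge0}B^j$. Set
\[
Z=\sum_{x,y}G(x,y),\qquad \Lambda=\frac{4N\kappa}{\delta},\qquad \LL=\log\Lambda .
\]
Since $Z\le N\kappa$, we have $4Z\le\Lambda$ and $8\le 4N\le\Lambda$.

Finally, let $\cG$ be the graph of $A$, with its components linked in a chain by extra edges if it is disconnected. This raises the degrees by at most two and creates no $K_q$ minor for $q\ge3$.

\section{The case of a general M-matrix}\label{sec:general}

\subsection{Minors and bundles of paths}

A \emph{walk} is a sequence $\omega=(x_0,\dots,x_j)$ in $\cI$, with $j\ge0$. Its weight is $B(\omega)=\prod_{i=1}^j B(x_{i-1},x_i)$. Thus $A[Y]^{-1}(x,y)$ is the total weight of the walks from $x$ to $y$ inside $Y$. A \emph{path} is a walk of positive weight with distinct vertices. The \emph{loop erasure} of a walk is obtained by deleting its loops in the order in which they close. It is a subsequence of the walk.

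\begin{defn}
An $n$-bundle is an ordered family $\Gamma=(\gamma_1,\dots,\gamma_n)$ of vertex-disjoint paths. We also write $\Gamma$ for its vertex set. For $\Gamma\subset Y\subset\cI$, let
\[
w_Y(\Gamma)=B(\Gamma)\,\frac{\det A[Y\setminus\Gamma]}{\det A[Y]},\qquad B(\Gamma)=\prod_iB(\gamma_i),\qquad w=w_{\cI}.
\]
If $\#I=\#J$, let $W(I,J)$ be the sum of $w(\Gamma)$ over the bundles with set of starting points $I$ and set of end points $J$. In this sum the starting points are listed in a fixed order.
\end{defn}

The following facts are known, see \cite{Fomin}. We include the proof in the form needed here.

\begin{lem}\label{lem:weights}
\begin{enumerate}
\item[(i)] For a path $\gamma\subset Y$, $w_Y(\gamma)$ is the total weight of the walks in $Y$ whose loop erasure is $\gamma$. In particular $\sum_\gamma w(\gamma)=Z$.
\item[(ii)] For disjoint bundles, $w_Y(\Gamma\cup\Gamma')=w_Y(\Gamma)\,w_{Y\setminus\Gamma}(\Gamma')$. Moreover $w_Y(\Gamma)$ is nondecreasing in $Y$, and $\det A[Y]$ is nonincreasing in $Y$.
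\item[(iii)] If $I,J\subset Y$ and $\#I=\#J$, then $|\det A(Y\setminus J,Y\setminus I)|\le W(I,J)\det A[Y]$. In particular $|\det G(I,J)|\le W(I,J)$.
\end{enumerate}
\end{lem}

\begin{proof}
A walk in $Y$ with loop erasure $(x_0,\dots,x_j)$ decomposes uniquely into a closed walk at $x_0$ in $Y$, the step to $x_1$, a closed walk at $x_1$ in $Y\setminus\{x_0\}$, and so on up to a closed walk at $x_j$. The closed walks at $x$ in a set $Y'$ have total weight
\[
A[Y']^{-1}(x,x)=\frac{\det A[Y'\setminus\{x\}]}{\det A[Y']}\ge1 .
\]
The product of these quotients telescopes, which proves (i). The same inequality gives the monotonicity of $\det A[Y]$. The product rule in (ii) follows from the definition. With (i), it gives the monotonicity of $w_Y$.

For (iii), expand the determinant over the bijections $f:Y\setminus J\to Y\setminus I$. From each point of $I$, iterate $f$ until $J$ is reached. Since $f$ is injective and takes no value in $I$, these orbits are disjoint and have no repeated vertex. For a nonzero term they form a bundle $\Gamma$ from $I$ to $J$, and $f$ permutes $Y\setminus\Gamma$. The terms with a given $\Gamma$ add up to $\pm B(\Gamma)\det A[Y\setminus\Gamma]$. Now use $w_Y\le w$. The last assertion follows from Jacobi's identity $\det G(I,J)=\pm\det A(\cI\setminus J,\cI\setminus I)/\det A$.
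\end{proof}

Weights can be read as probabilities. Let $g(x)=\sum_yG(x,y)$, so that $g\ge1$ and $\sum_xg(x)=Z$. Consider the Markov chain with transition probabilities $B(x,y)g(y)/g(x)$. Since $g-Bg=1$, this chain is killed at $x$ with probability $1/g(x)$. Its law $\PP_x$ from $x$ therefore satisfies
\begin{equation}\label{eq:chain}
B(\omega)=g(x)\,\PP_x(\text{the whole trajectory is }\omega)
\end{equation}
for every walk $\omega$ starting at $x$.

\subsection{P\'eclet-uniform crossing inequality}

For two bundles $\Gamma=(\gamma_i)$ and $\Gamma'=(\gamma'_j)$, let $\chi(\Gamma,\Gamma')$ be the number of pairs $(i,j)$ with $\gamma_i\cap\gamma_j'\ne\emptyset$. The next estimate rests on a simple observation. From a common vertex, a path of $\Gamma$ must reach another path of $\Gamma'$ without touching its own bundle, while the path of $\Gamma'$ must do the opposite. The two requirements are incompatible for a single trajectory, so one of them has probability at most $1/2$.

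\begin{prop}\label{prop:cross}
For all $n,n'\ge1$,
\begin{equation}\label{eq:cross}
\sum_{\Gamma,\Gamma'}w(\Gamma)\,w(\Gamma')\,2^{\chi(\Gamma,\Gamma')/32}\le(4Z)^{n+n'},
\end{equation}
where $\Gamma$ runs over all $n$-bundles and $\Gamma'$ over all $n'$-bundles.
\end{prop}

\begin{proof}
\emph{Step 1: two obstacles.} Fix $O,O'\subset\cI$. Let $E$ be the set of vertices outside $O\cup O'$ from which the chain reaches $O'$ strictly before $O$ with probability at most $1/2$. Let $E'$ be the set of the other vertices outside $O\cup O'$. From a vertex of $E'$, the chain reaches $O$ strictly before $O'$ with probability at most $1/2$.

Let $\pi(\omega)$ be the largest $j$ such that $\omega$ has a subsequence $x_1,y_1,\dots,x_j,y_j$ with all $x_i\in E$ and all $y_i\in O'$. Define $\pi'$ in the same way from $E'$ and $O$. Stop the chain at its first visit to $E$, then at its next visit to $O'$, and so on. The strong Markov property shows that it avoids $O$ and has $\pi\ge j$ with probability at most $2^{-j}$. Loop erasure does not increase $\pi$. Hence Lemma \ref{lem:weights}(i) and \eqref{eq:chain} give
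\begin{equation}\label{eq:one}
\sum_{\gamma\subset\cI\setminus O}w_{\cI\setminus O}(\gamma)\,2^{\pi(\gamma)/2}\le Z\sum_{j\ge0}2^{-j/2}\le\tfrac72Z .
\end{equation}
The same bound holds with $O'$ and $\pi'$.

\emph{Step 2: obstacles made of paths.} Fix $S\subset\{1,\dots,n\}$ and $S'\subset\{1,\dots,n'\}$. Given $\Gamma$ and $\Gamma'$, take $O=\bigcup_{i\in S}\gamma_i$ and $O'=\bigcup_{j\in S'}\gamma_j'$, and set
\[
\Pi_{S,S'}=\sum_{i\notin S}\pi(\gamma_i)+\sum_{j\notin S'}\pi'(\gamma'_j).
\]
Lemma \ref{lem:weights}(ii) gives $w(\Gamma)\le\prod_{i\in S}w(\gamma_i)\prod_{i\notin S}w_{\cI\setminus O}(\gamma_i)$, and likewise for $\Gamma'$. Keep the paths indexed by $S$ and $S'$ fixed, and sum over the others with \eqref{eq:one}. Then sum over the fixed paths, each of which contributes at most $Z$. We obtain
\begin{equation}\label{eq:split}
\sum_{\Gamma,\Gamma'}w(\Gamma)\,w(\Gamma')\,2^{\Pi_{S,S'}/2}\le(\tfrac72Z)^{n+n'} .
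\end{equation}

\emph{Step 3: averaging.} Now fix $\Gamma,\Gamma'$, and choose $S,S'$ uniformly and independently among all subsets. For each intersecting pair $(i,j)$, mark one vertex $v_{ij}\in\gamma_i\cap\gamma'_j$. The marked vertices are distinct. At least $\chi-n-n'$ of them are neither the last mark on $\gamma_i$ nor the last mark on $\gamma'_j$. For such a vertex, let $v_{ij^+}$ be the next mark on $\gamma_i$ and $v_{i^+j}$ the next mark on $\gamma_j'$. Call $v_{ij}$ \emph{active} if
\[
i\notin S,\qquad i^+\in S,\qquad j\notin S',\qquad j^+\in S'.
\]
This event has probability $1/16$.

An active vertex lies outside $O\cup O'$. If it belongs to $E$, the consecutive marks $v_{ij},v_{ij^+}$ form a passage of $\gamma_i$ from $E$ to $O'$. Otherwise $v_{ij},v_{i^+j}$ form a passage of $\gamma'_j$ from $E'$ to $O$. The passages obtained on one path do not overlap. So $\Pi_{S,S'}$ is at least the number of active vertices, and Jensen's inequality gives
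\[
\mathbb{E}\,2^{\Pi_{S,S'}/2}\ge2^{(\chi-n-n')/32}.
\]
Averaging \eqref{eq:split} proves \eqref{eq:cross}, because $\frac72\,2^{1/32}<4$.
\end{proof}

\subsection{Numbering along random streamlines}\label{sec:tree}

We build a random rooted spanning tree $T$ of $\cG$ to whose branches Proposition \ref{prop:cross} applies. The construction uses two operations on a nonempty set $X\subset\cI$. Put $\zeta=\Lambda^{-11}$.

\medskip\noindent\emph{Forward extension.} Let $\psi(v)=\PP_v(\text{the chain visits }X)$. Since $\psi=1$ on $X$, the function $\psi$ takes at most $N-1$ values in $(\zeta,2\zeta]$. So there is an interval $(t,t+\zeta/N]\subset(\zeta,2\zeta]$ that contains none of its values. The forward extension of $X$ is the possibly empty set
\[
Y=\{v\notin X:\ \psi(v)>t\}.
\]
Outside $X\cup Y$ we have $\psi\le2\zeta$. Splitting walks at a vertex $v\notin X\cup Y$ and using \eqref{eq:chain}, we find that the walks which visit the complement of $X\cup Y$ and later visit $X$ have total weight at most
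\begin{equation}\label{eq:leak}
\sum_{v}\Big(\sum_xG(x,v)\Big)g(v)\,2\zeta\le2\zeta Z^2 .
\end{equation}

Let $\varphi(v)$ be the probability of reaching $X$ from $v$ without leaving $X\cup Y$. On $Y$ we have $\varphi\ge\psi-t>\zeta/N$. The function $\tilde g=g\varphi$ therefore satisfies $\zeta/N\le\tilde g\le Z$ on $X\cup Y$, and
\[
Q(v,v')=B(v,v')\,\tilde g(v')/\tilde g(v),\qquad v\in Y,\quad v'\in X\cup Y,
\]
has row sums equal to $1$. For $Y'\subset Y$, the directed matrix-tree theorem \cite{Chaiken} states that
\begin{equation}\label{eq:mtt}
\sum_f\prod_{v\in Y'}Q(v,f(v))=\det(\Id-Q[Y'])=\det A[Y'],
\end{equation}
where $f$ runs over the maps $Y'\to X\cup Y$ without cycles or fixed points. The second equality holds by diagonal similarity. We draw such a map $f$ on $Y$ with probability $\prod_vQ(v,f(v))/\det A[Y]$, and make $f(v)$ the parent of $v$.

\medskip\noindent\emph{Backward extension.} This is the same operation for the matrix $A^T$, which has the same $Z$ and $\Lambda$.

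\medskip
Start from $X_0=\emptyset$. While $X_{i-1}\neq\cI$, choose $v_i\notin X_{i-1}$ with a $\cG$-neighbour in $X_{i-1}$, and make this neighbour its parent. The vertex $v_1$ is arbitrary and is the root. Let $Y_i^+$ be the forward extension of $X_{i-1}\cup\{v_i\}$, and let $Y_i^-$ be the backward extension of $X_{i-1}\cup\{v_i\}\cup Y_i^+$. Set
\[
V_i=\{v_i\}\cup Y_i^+\cup Y_i^-,\qquad X_i=X_{i-1}\cup V_i .
\]
We call $V_i$ a \emph{layer} and its three parts \emph{stages}. These sets are deterministic. The parent maps of the stages are drawn independently, and together they define $T$.

A walk is \emph{long} if it meets two layers whose indices differ by at least two, and \emph{short} otherwise. A path \emph{follows} $T$ if it lies in one stage and each of its steps goes to the parent (in $Y_i^+$) or to a child (in $Y_i^-$). A bundle follows $T$ if all its paths do. A \emph{branch} is the vertex set of the segment of $T$ between a vertex and one of its ancestors, possibly itself.

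\begin{lem}\label{lem:tree}
\begin{enumerate}
\item[(i)] The long walks have total weight at most $\Lambda^{-8}$.
\item[(ii)] An $n$-bundle $\Gamma$ follows $T$ with probability at most $\Lambda^{13n}w(\Gamma)$.
\item[(iii)] The intersection of a branch with a layer is a disjoint union of at most three paths that follow $T$.
\end{enumerate}
\end{lem}

\begin{proof}
A long walk meets both $X_{i-1}$ and $\cI\setminus X_i$ for some $i$. According to the order of these visits, \eqref{eq:leak} applies to $Y_i^+$ or, after reversal, to $Y_i^-$. The total weight is at most $4N\zeta Z^2\le\Lambda^{-8}$.

For (ii), suppose first that $\Gamma$ lies in one forward stage $Y$. The event prescribes $f$ on $\Gamma$ except at the end points, and the restriction of $f$ to $Y\setminus\Gamma$ has no cycle. We drop all other constraints and sum freely over the parents of the end points. By \eqref{eq:mtt}, the probability is at most
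\[
\Big(\frac{ZN}{\zeta}\Big)^nB(\Gamma)\,\frac{\det A[Y\setminus\Gamma]}{\det A[Y]}\le\Lambda^{13n}w_Y(\Gamma).
\]
The same bound holds in a backward stage by transposition. It holds in a stage $\{v\}$ because the trivial path has $w_{\{v\}}\ge1$. In general, let $\Gamma_Y$ be the part of $\Gamma$ in the stage $Y$. The stages are independent and disjoint, and Lemma \ref{lem:weights}(ii) gives $\prod_Yw_Y(\Gamma_Y)\le w(\Gamma)$.

Finally, the parent of a vertex lies in the same stage or an earlier one. So a branch meets each stage in at most one segment, which proves (iii).
\end{proof}

Fix a depth-first preorder of $T$. \emph{We number the unknowns layer by layer, and inside each layer in this preorder.} All clusters will be intervals for this numbering.

The following algebraic condition replaces geometric admissibility. The even integer $k\ge2$ will be chosen in \eqref{eq:param}.

\begin{defn}\label{def:near}
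A pair $(I,J)$ of $k$-element sets is heavy if $W(I,J)\ge\Lambda^{-3k}$. A pair of sets $(\tau,\sigma)$ is linked if there is a heavy pair with $I\subset\tau$ and $J\subset\sigma$. The sets $\tau$ and $\sigma$ are near if $(\tau,\sigma)$ or $(\sigma,\tau)$ is linked.
\end{defn}

\begin{prop}\label{prop:good}
There are a realization of $T$ and, for each heavy pair $e=(I,J)$, a $k$-bundle $\Gamma_e$ from $I$ to $J$ with at least $k/2$ short paths, such that
\begin{align}
\chi(\Gamma_e,\Gamma_{e'})&\le1024\,k\,\LL&&\text{for all heavy pairs }e\ne e',\label{eq:ee}\\
\chi(\Gamma_e,\Gamma')&\le512\,(k+n)\,\LL&&\text{for all heavy $e$ and all $n$-bundles $\Gamma'$ following }T.\label{eq:eT}
\end{align}
\end{prop}

\begin{proof}
A walk whose loop erasure is long is itself long. By $w(\Gamma)\le\prod_iw(\gamma_i)$ and Lemma \ref{lem:tree}(i), the $k$-bundles with at least $k/2$ long paths have total weight at most
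\[
2^k\Lambda^{-4k}Z^{k/2}\le\Lambda^{-7k/2}\le\tfrac12\Lambda^{-3k}.
\]
For each heavy pair $e$, draw $\Gamma_e$ among the other bundles counted in $W(I,J)$, with probability proportional to $w$. The draws are independent of each other and of $T$. Then $\PP(\Gamma_e=\Gamma)\le\Lambda^{4k}w(\Gamma)$. Consider
\[
\Xi=\sum_{e\ne e'}\frac{2^{\chi(\Gamma_e,\Gamma_{e'})/32}}{\Lambda^{32k}}
+\sum_e\sum_{n\ge1}\ \sum_{\substack{n\text{-bundles }\Gamma'\\ \text{following }T}}\frac{2^{\chi(\Gamma_e,\Gamma')/32}}{\Lambda^{16(k+n)}} .
\]
There are at most $\Lambda^{2k}$ heavy pairs. Proposition \ref{prop:cross} and Lemma \ref{lem:tree}(ii) give
\[
\mathbb{E}\,\Xi\le\Lambda^{(4+8+2-32)k}+\sum_{n\ge1}\Lambda^{(2+4+1-16)k}\Lambda^{(13+1-16)n}\le\Lambda^{-9k}.
\]
So $\Xi<1$ with probability at least $1-\Lambda^{-9k}$. In that case every term of $\Xi$ is less than $1$, which gives \eqref{eq:ee} and \eqref{eq:eT}.
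\end{proof}

\section{Study of the minor-free case}\label{sec:minor}

In Sections \ref{sec:near} and \ref{sec:part}, the graph $\cG$ has maximum degree at most $\Delta$ and no $K_q$ minor, where $q\ge3$.

\subsection{Sparsity of the near field}\label{sec:near}

We show that few pairs of intervals are linked. Otherwise a small number of linked pairs would form a clique minor. By Proposition \ref{prop:good}, these few links could be realized by disjoint paths, and this would produce the same minor in $\cG$.

We need numbers $D,s\ge1$ with the following property.
\begin{itemize}
\item[(M)] Every graph with at most $2N$ vertices, and more than $D$ times as many edges as vertices, has a subgraph with at most $s$ edges that has a $K_q$ minor.
\end{itemize}

\begin{lem}\label{lem:small}
Let $\lambda=\log(2N)$. Property {\rm(M)} holds with $D=192q^2\lambda^3$ and $s=8q^2\lambda^2$. It also holds with $D=C_q$ and $s=C_q\lambda$, where $C_q$ depends only on $q$.
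\end{lem}

\begin{proof}
By \cite[Theorem 1.1]{FJTW}, there are functions $f_1,f_2$ such that every $n$-vertex graph of average degree at least $f_1(q)$ has a $K_q$ minor whose $q$ connected sets contain at most $f_2(q)\log n$ vertices in total. Keeping a spanning tree of each set and one edge for each pair of sets gives the second assertion.

The first assertion is a standard expansion argument in the spirit of \cite{KS}. Let $\alpha=1/\lambda$. Pass to a subgraph with $n'$ vertices and $m'$ edges that maximizes $m'/(n')^{1+\alpha}$. Then $m'/n'\ge D/2$, and any $xn'$ of its vertices span at most $x^{1+\alpha}m'$ edges. Applied to the complement of a vertex, this shows that all degrees are at least $D/2$.

Take a set of $xn'$ vertices, and suppose that together with its neighbours it has $x^+n'$ vertices. Every edge lies in the enlarged set or in the complement of the original set. Hence $1\le(x^+)^{1+\alpha}+1-x$. For $x\le1/2$ this gives $x^+\ge2^{\alpha/2}x\ge(1+\alpha/3)x$.

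Now delete at most $s=\alpha D/24$ vertices. In the remaining graph, every ball of radius one has at least $D/4$ vertices. Each further step multiplies its size by at least $1+\alpha/6$, until the size exceeds $n'/2$. This happens before the radius exceeds $8\lambda^2$. So any two remaining vertices are at distance at most $16\lambda^2$. Choose $q$ vertices and join them pair by pair, each time deleting the other vertices chosen or used so far. This yields a subdivision of $K_q$ with at most $s$ vertices and $s$ edges.
\end{proof}

Fix $D,s$ with property (M), and set
\begin{equation}\label{eq:param}
\eta=\frac1{5s^2},\qquad m=\Big\lceil\frac{10^4\LL}{\eta}\Big\rceil,\qquad k=8m,\qquad K=k+12\Delta .
\end{equation}
From now on, $T$ and the bundles $\Gamma_e$ are those of Proposition \ref{prop:good}.

\begin{prop}\label{prop:sparse}
Let $\mathcal R$ and $\mathcal C$ each be a family of pairwise disjoint intervals, and let $n_0=\#\mathcal R+\#\mathcal C$. At most $33DKn_0$ pairs in $\mathcal R\times\mathcal C$ are linked.
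\end{prop}

\begin{proof}
For each linked pair $(\tau,\sigma)$, choose a heavy pair that witnesses it, and take the corresponding bundle. Distinct linked pairs have distinct witnesses.

\emph{Step 1: reduction to two layers.} At most $n_0$ pairs satisfy $\tau\cap\sigma\neq\emptyset$. Suppose that $\tau\cap\sigma=\emptyset$ and that a short path of the bundle starts in a layer contained in $\tau$. This layer immediately precedes or follows the layers met by $\sigma$, which leaves at most two choices of $\tau$ for each $\sigma$. The same argument applies when a short path ends in a layer contained in $\sigma$. We set aside all these pairs, at most $3n_0$ in number.

A \emph{piece} of an interval is its intersection with a layer that it meets but does not contain. Each interval has at most two pieces. Each remaining linked pair has at least $4m$ short paths, so $m$ of them go from one piece $\tau\cap V_i$ to one piece $\sigma\cap V_j$, with $|i-j|\le1$. We record the pair as an edge between these two pieces.

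In this way we obtain bipartite graphs $H_{ij}$, whose vertices are the pieces of $\mathcal R$ in $V_i$ and the pieces of $\mathcal C$ in $V_j$. There are at most $2n_0$ pieces, and each belongs to at most three graphs. It is therefore enough to prove that a graph $H=H_{ij}$ with $n_H$ vertices has at most $5DKn_H$ edges. Note that $n_H\le2N$. For an edge $e$ of $H$, we write $\Gamma_e$ for its bundle and $\cB_e$ for the $m$ selected paths. These paths lie in $V_{i-1}\cup V_i\cup V_{i+1}$.

\emph{Step 2: the subtrees of the pieces.} For a vertex $u$ of $H$, let $T_u$ be the smallest subtree of $T$ that contains the piece $u$. Let $t_u$ be its top vertex, that is, the one closest to the root. A vertex together with its descendants forms an interval of the preorder. Among disjoint intervals of one layer, at most two have points both inside and outside this set. Hence each edge of $T$ lies in at most four of the subtrees $T_u$.

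It follows that a vertex of $T$ lies in at most four of the sets $T_u\setminus\{t_u\}$, and in at most $4\Delta+2\le6\Delta$ of the sets $T_u$. If two subtrees meet, one contains the top vertex of the other. So at most $6\Delta n_H$ edges of $H$ join pieces whose subtrees meet. We delete these edges.

\emph{Step 3: few pieces obstruct an edge.} Say that $u$ \emph{obstructs} $e$ if some branch contained in $T_u\setminus\{t_u\}$ meets more than $\eta m$ paths of $\cB_e$. We claim that at most $4m$ pieces obstruct $e$.

Choose one such branch for each obstructing piece, and order the branches by the depth of their top vertices. If a branch meets an earlier one, its top vertex lies on the earlier one. By Step 2, each branch thus meets at most three earlier branches. A greedy colouring splits the branches into four classes of disjoint branches.

Consider a class of $a\ge1$ branches. By Lemma \ref{lem:tree}(iii), their parts in $V_{i-1}\cup V_i\cup V_{i+1}$ form a bundle $\Gamma'$ that follows $T$ and has at most $9a$ paths. Then \eqref{eq:eT} gives
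\[
10^4\LL\,a\le\eta m\,a\le\chi(\Gamma_e,\Gamma')\le512\,(8m+9a)\,\LL .
\]
Hence $a\le m$, and the claim follows.

\emph{Step 4: sampling.} For a remaining edge $e=uu'$, let $F(e)$ be the set of pieces other than $u,u'$ that obstruct $e$ or whose subtree contains $t_u$ or $t_{u'}$. Then $\#F(e)\le4m+12\Delta\le K$.

Select each vertex of $H$ independently with probability $\rho=1/(2K)$. Keep an edge $e$ if both its ends are selected and no element of $F(e)$ is. This has probability at least $\rho^2/2$. Let $H'$ be the graph of selected vertices and kept edges. We show in Step 5 that $H'$ always has at most $D$ times as many edges as vertices. Taking expectations gives
\[
\big(\#\mathrm{edges}(H)-6\Delta n_H\big)\,\rho^2/2\le D\rho\,n_H .
\]
So $H$ has at most $(6\Delta+4DK)n_H\le5DKn_H$ edges, as required.

\emph{Step 5: construction of a minor.} Suppose that $H'$ has more edges than claimed. By (M), it has a subgraph $H''$ with at most $s$ edges, no isolated vertex, and a $K_q$ minor. By the deletion in Step 2 and the definition of $F(e)$, the subtrees $T_u$ of the vertices of $H''$ are pairwise disjoint.

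For each edge $e$ of $H''$, choose $\gamma_e\in\cB_e$ uniformly and independently. If $u$ is an end of $e$, let $\beta_{e,u}\subset T_u$ be the branch that joins the extremity of $\gamma_e$ in $u$ to $t_u$. Let $e\ne e'$ be edges of $H''$. By \eqref{eq:ee},
\[
\PP(\gamma_e\cap\gamma_{e'}\ne\emptyset)\le1024\,k\LL/m^2\le\eta .
\]
An end $u$ of $e'$ that is not an end of $e$ is selected, so it does not obstruct $e$. Conditioning on $\gamma_{e'}$, we get
\[
\PP(\gamma_e\cap\beta_{e',u}\ne\emptyset)\le\eta+1/m\le2\eta .
\]
The sum of all these probabilities is at most $5\eta\,s(s-1)<1$. We can therefore choose the paths so that none of these intersections occurs.

The sets $\bigcup_{e\ni u}\beta_{e,u}$ are then connected and pairwise disjoint. The paths $\gamma_e$ are pairwise disjoint. Each of them joins the sets of its two ends and avoids the other sets. So $H''$ is a minor of $\cG$, and $\cG$ has a $K_q$ minor. This is a contradiction.
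\end{proof}

\subsection{Partitioning}\label{sec:part}

Repeated halving of $\cI$ would already give few inadmissible blocks per cluster on average. To bound their number for every cluster, we halve with respect to a suitable measure.

We use the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}. It states that closed subsets $(F_x)_{x\in\cI}$ of the simplex of probability vectors on $\cI$ have a common point, provided that every $\mu$ belongs to $F_x$ for some $x$ with $\mu(x)>0$.

\begin{lem}\label{lem:balance}
There is a cluster tree of depth $p=\lceil\log(2N)\rceil$, made of intervals and ending in singletons, in which every cluster is near at most $CDK(p+1)$ clusters of its level.
\end{lem}

\begin{proof}
For a probability vector $\mu$, set
\[
\bar\mu(x)=\frac{\mu(x)}2+\frac1{2N},\qquad z_\mu(x)=\sum_{y<x}\bar\mu(y)+\frac{\bar\mu(x)}2\in(0,1).
\]
For $0\le\ell\le p$ and $0\le j<2^\ell$, define the intervals
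\[
\tau_{\ell j}(\mu)=\{x:\ j\le2^\ell z_\mu(x)<j+1\},\qquad
\hat\tau_{\ell j}(\mu)=\{x:\ j-1<2^\ell z_\mu(x)<j+2\}.
\]
The nonempty sets $\tau_{\ell j}(\mu)$ form a cluster tree. Its last level consists of singletons, since the values of $z_\mu$ are at least $1/(2N)$ apart.

Let $d_{\ell j}(\mu)$ be the number of indices $j'$ such that $\hat\tau_{\ell j'}(\mu)$ is near $\hat\tau_{\ell j}(\mu)$. The sets $\hat\tau_{\ell j}(\mu)$ with $j$ in one residue class modulo $3$ are disjoint. So Proposition \ref{prop:sparse} gives $\sum_jd_{\ell j}(\mu)\le CDK2^\ell$.

If $d_{\ell j}(\mu)>0$, then $\hat\tau_{\ell j}(\mu)$ has at least two elements. Its $\bar\mu$-mass is then at most twice the difference between its extreme values of $z_\mu$. Hence its $\mu$-mass is at most $12\cdot2^{-\ell}$. Let $f_\mu(x)$ be the sum of $d_{\ell j}(\mu)$ over all $(\ell,j)$ with $x\in\hat\tau_{\ell j}(\mu)$. We obtain
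\[
\sum_x\mu(x)f_\mu(x)\le M:=CDK(p+1).
\]
Let $F_x$ be the closure of $\{\mu:f_\mu(x)\le M\}$. By the last inequality, the sets $F_x$ satisfy the hypothesis of the Knaster--Kuratowski--Mazurkiewicz lemma. Let $\mu^*$ be a common point.

Take a cluster $\tau_{\ell j}(\mu^*)$ and an element $x$ of it. There is a vector $\mu$ with $f_\mu(x)\le M$ and $\max|z_\mu-z_{\mu^*}|<2^{-p}$. Then $\tau_{\ell j'}(\mu^*)\subset\hat\tau_{\ell j'}(\mu)$ for all $j'$. Nearness is preserved when sets are enlarged. So $\tau_{\ell j}(\mu^*)$ is near at most $d_{\ell j}(\mu)\le f_\mu(x)\le M$ clusters of level $\ell$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $A$ be an M-matrix of order $N\ge2$ whose graph has maximum degree at most $\Delta$ and no $K_q$ minor, where $\Delta\ge1$ and $q\ge3$. Let $\delta\in(0,1)$, $\kappa=\|A\|\,\|A^{-1}\|$ and $\LL=\log(4N\kappa/\delta)$. There are a numbering of the unknowns, a cluster tree of depth $\lceil\log(2N)\rceil$, a block partition $P$ and an integer $r$, with
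\begin{equation}\label{eq:bounds1}
r\le Cq^4\LL^5,\qquad \Csp\le C\Delta\,q^6\LL^9,
\end{equation}
such that $\cH(P,r)$ contains a matrix $G_\cH$, a lower triangular matrix $L_\cH$ and an upper triangular matrix $U_\cH$ satisfying
\begin{equation}\label{eq:errors}
\|A\|\,\|A^{-1}-G_\cH\|\le\delta,\qquad\|A^{-1}\|\,\|A-L_\cH U_\cH\|\le\delta .
\end{equation}
The constant $C$ is absolute. The statement also holds with \eqref{eq:bounds1} replaced by
\begin{equation}\label{eq:bounds2}
r\le C_q\,\LL\log^2N,\qquad\Csp\le C_q\,\Delta\,\LL\log^3N,
\end{equation}
where $C_q$ depends only on $q$.
\end{thm}

\begin{proof}
Scale $A$ so that $\|A\|=1$. Use the numbering of Section \ref{sec:tree} and the cluster tree of Lemma \ref{lem:balance}. Subdivide a block exactly when its two clusters are near. Singletons are never near, so this defines a partition $P$ into blocks whose clusters are not near. It satisfies $\Csp\le CDK(p+1)$. Take $r=k\le Cs^2\LL$. The two choices of $(D,s)$ in Lemma \ref{lem:small} give \eqref{eq:bounds1} and \eqref{eq:bounds2}.

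Let $M$ be a matrix with at most $N$ rows and columns whose $k\times k$ minors are bounded in modulus by $\Lambda^{-3k}$. Its singular values satisfy
\[
s_k(M)^k\le s_1(M)\cdots s_k(M)=\|{\wedge^k}M\|\le N^k\Lambda^{-3k}.
\]
So $M$ is within $N\Lambda^{-3}$ of a matrix of rank less than $k$. This also holds trivially if $M$ has fewer than $k$ rows or columns.

By Lemma \ref{lem:weights}(iii), this observation applies to $G(\tau,\sigma)$ for every block of $P$. Truncating all blocks gives $G_\cH$, with entrywise error at most $N\Lambda^{-3}$. Hence $\|G-G_\cH\|\le N^2\Lambda^{-3}\le\delta$.

We turn to the factorization $A=LU$. The diagonal entries of $U$ are quotients of consecutive leading principal minors, so they lie in $(0,1]$ by Lemma \ref{lem:weights}(ii). Therefore $L^{-1}\ge\Id$ and $U^{-1}\ge\Id$ entrywise. Since $G=U^{-1}L^{-1}$, both inverses are entrywise bounded by $G$, and their norms are at most $\kappa$. From $L=AU^{-1}$ and $U=L^{-1}A$ we also get $\|L\|,\|U\|\le\kappa$.

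Every $k$-element set $I$ has $W(I,I)\ge1$, because of the bundle of trivial paths. So the diagonal blocks of $P$ have size less than $k$, and we keep them unchanged. Next let $\tau\times\sigma\in P$, with $\tau$ before $\sigma$. Let $R$ be the set of indices before $\tau$, and let $S$ be the Schur complement of $A[R]$ in $A$. Then
\begin{equation}\label{eq:schur}
U(\tau,\sigma)=L[\tau]^{-1}S(\tau,\sigma),\qquad L(\sigma,\tau)=S(\sigma,\tau)\,U[\tau]^{-1}.
\end{equation}
For $k$-element sets $I\subset\tau$ and $J\subset\sigma$, Lemma \ref{lem:weights}(ii) and (iii) with $Y=R\cup I\cup J$ give
\[
|\det S(I,J)|=\frac{|\det A(R\cup I,R\cup J)|}{\det A[R]}\le W(I,J)\,\frac{\det A[Y]}{\det A[R]}\le\Lambda^{-3k}.
\]
The same bound holds for $\det S(J,I)$. Since $\tau$ is an interval, $L[\tau]^{-1}$ and $U[\tau]^{-1}$ are submatrices of $L^{-1}$ and $U^{-1}$. So both blocks in \eqref{eq:schur} are within $\kappa N\Lambda^{-3}$ of matrices of rank less than $k$.

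Truncation thus gives triangular matrices $L_\cH,U_\cH\in\cH(P,r)$ within $\kappa N^2\Lambda^{-3}\le\kappa$ of $L$ and $U$. Finally,
\[
\kappa\,\|A-L_\cH U_\cH\|\le3\kappa^3N^2\Lambda^{-3}\le\delta .\qedhere
\]
\end{proof}

The estimates \eqref{eq:errors} imply $\|\Id-G_\cH A\|\le\delta$ and $\|\Id-A^{-1}L_\cH U_\cH\|\le\delta$, as needed for preconditioning. For fixed $q$ and $\Delta$, the storage \eqref{eq:storage} is $O(N\LL^2\log^6N)$.

\begin{rem}
The same partition, rank and absolute error bound serve for the inverse of every complex matrix $A'$ with $|A'(x,x)|\ge A(x,x)$ and $|A'(x,y)|\le|A(x,y)|$ for $x\ne y$. Indeed, a Neumann series gives $|A'[Y]^{-1}|\le A[Y]^{-1}$ entrywise. The weight of a bundle for $A'$ is, up to sign, a product of off-diagonal entries of $A'$ and diagonal entries of such inverses. Its modulus is therefore at most $w(\Gamma)$, and the minors of $(A')^{-1}$ are bounded by $W$. In particular, one partition works for all the resolvents $(A+z\,\Id)^{-1}$ with $\mathrm{Re}\,z\ge0$.
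\end{rem}

\subsection{Necessity of the assumptions}

A polynomial dependence on $q$ cannot be avoided, whatever the numbering and the cluster trees. We no longer assume $\|A\|=1$.

\begin{thm}\label{thm:lower}
Let $\cG$ be a graph on $N$ vertices with a $K_q$ minor, where $q\ge4$. There is an M-matrix $A$, with graph contained in $\cG$ and condition number at most $9N^2$, that has the following property. Let $\cI\times\cI$ be partitioned into product sets so that each row and each column meets at most $\nu$ of them. If $X$ has rank at most $r$ on each of these sets and $\|A\|\,\|A^{-1}-X\|\le1/2$, then
\[
(r+1)\,\nu\ge c\,q/\log q .
\]
In particular, a hierarchical approximation of depth $p$ requires $(r+1)\,\Csp\,(p+1)\ge c\,q/\log q$.
\end{thm}

\begin{proof}
Let $n=\lfloor q/2\rfloor$. An $a\times b$ matrix of independent random signs has norm greater than $C(\sqrt a+\sqrt b+t)$ with probability at most $2e^{-t^2}$, see \cite[Theorem 4.4.5]{Vershynin}. Take $t^2=4(a+b)\ln n$ and a union bound. This gives $M\in\{\pm1\}^{n\times n}$ such that, for all $a$ and $b$, every $a\times b$ submatrix $M'$ satisfies $\|M'\|^2\le C(a+b)\log n$.

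Choose rooted spanning trees in $2n$ of the connected sets of the minor. Direct $n$ of them away from their roots $x_1,\dots,x_n$, and the others towards their roots $y_1,\dots,y_n$. Give these edges weight $1$. For each $(i,j)$, direct one edge from the tree of $x_i$ to the tree of $y_j$, with weight $2+M(i,j)$. Let $B$ be the resulting weight matrix and $A=\Id-B$.

The matrix $B$ is nonnegative and nilpotent, so $A$ is an M-matrix. At most one walk of positive weight joins two given vertices. Hence the entries of $A$ and $A^{-1}$ have modulus at most $3$, the condition number is at most $9N^2$, and $A^{-1}(x_i,y_j)=2+M(i,j)$. Since $\|A\|\ge1$, the entries of $X$ differ from those of $A^{-1}$ by at most $1/2$.

Restrict the partition to the rows $x_i$ and the columns $y_j$. On a nonempty block of size $a\times b$, let $M'$ be the corresponding submatrix of $M$, and obtain $X'$ by subtracting $2$ from each entry of $X$. Then $X'$ has rank at most $r+1$, and in the Frobenius inner product
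\[
\tfrac12ab\le\langle M',X'\rangle\le\|M'\|\sqrt{r+1}\,\|X'\|_F\le\tfrac32\|M'\|\sqrt{(r+1)ab}.
\]
So $ab\le C(r+1)(a+b)\log n$. Summing over the blocks gives $n^2\le2C(r+1)\,\nu\,n\log n$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower} together give the following characterization.

\begin{cor}\label{cor:char}
For a family $\mathcal F$ of graphs of uniformly bounded degree, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $\delta\in(0,1)$ and every M-matrix whose graph is a spanning subgraph of a member of $\mathcal F$, the first estimate in \eqref{eq:errors} can be achieved with rank, sparsity constant and depth bounded by a fixed polynomial in $\LL$.
\item[(ii)] The clique minors of the $N$-vertex members of $\mathcal F$ have size bounded by a fixed polynomial in $\log N$.
\end{enumerate}
\end{cor}

For example, the $n\times n\times2$ grid has a $K_n$ minor: join row $i$ of the lower sheet to column $i$ of the upper sheet. So polylogarithmic bounds for arbitrary coefficients already fail for two coupled planar sheets, and all the more for three-dimensional grids.

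\begin{rem}
The sign condition cannot be dropped, even for planar graphs of degree four. Take an $n\times n$ array of square cells, with one unknown on each side and one at each centre. In cell $(i,j)$, denote the west, south, central, east and north unknowns by $u_W,u_S,u_C,u_E,u_N$. Impose, up to source terms,
\[
u_C=u_W+u_S,\qquad u_E=u_C-u_S,\qquad u_N=u_C+(1+M(i,j))\,u_W,
\]
and prescribe the values on the west and south boundaries. This system is unit triangular and its graph is planar. Without sources it gives $u_E=u_W$ and $u_N=u_S+(2+M(i,j))u_W$. So its inverse has bounded entries and contains the transpose of $(2+M(i,j))_{i,j}$ as a submatrix. The last part of the preceding proof gives $(r+1)\nu\ge c\sqrt N/\log N$.
\end{rem}

\section{Application to convection dominated problems}\label{sec:appl}

We return to \eqref{eq:pde} on a bounded polygonal domain $\Omega\subset\mathbb{R}^2$, which may have holes. Assume that $\bb$, $\mathrm{div}\,\bb$ and $\beta$ belong to $\mathrm L^\infty(\Omega)$, and that
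\begin{equation}\label{eq:coercive}
\beta-\tfrac12\,\mathrm{div}\,\bb\ge\beta_0>0 .
\end{equation}
Take a shape-regular quasi-uniform triangulation of size $h$, with $N\ge2$ interior nodes and $\mathbb P_1$ basis functions $\phi_x$. The Galerkin matrix is
\[
A_0(x,y)=\int_\Omega\epsilon\,\nabla\phi_y\cdot\nabla\phi_x+\phi_x\,\bb\cdot\nabla\phi_y+\beta\,\phi_x\phi_y .
\]
Algebraic upwinding, see \cite{BJK}, replaces it by
\begin{equation}\label{eq:upwind}
A=A_0+\sum_{\{x,y\}}\max\{A_0(x,y),A_0(y,x),0\}\,(e_x-e_y)(e_x-e_y)^T .
\end{equation}
The sum runs over the mesh edges, $e_x$ is the coordinate vector of an interior node, and $e_x=0$ for a boundary node.

\begin{cor}\label{cor:cd}
Under these assumptions, for every $\epsilon>0$ and $\delta\in(0,1)$, the matrix \eqref{eq:upwind} admits, after a renumbering, hierarchical approximations $G_\cH,L_\cH,U_\cH$ that satisfy \eqref{eq:errors} with
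\[
\text{rank}\le C\log^2N\,\log(N/\delta),\qquad\text{storage}\le C\,N\log^6N\,\log^2(N/\delta).
\]
Here $C$ depends only on $\Omega$, on the mesh constants and on an upper bound for $(\|\bb\|_\infty+\|\beta\|_\infty)/\beta_0$. It does not depend on $\epsilon$.
\end{cor}

\begin{proof}
The off-diagonal entries of $A$ are nonpositive, and the added term is positive semidefinite. Let $v_h=\sum_xv(x)\phi_x$. Integration by parts, \eqref{eq:coercive} and Poincar\'e's inequality give
\[
v^TAv\ge\epsilon\|\nabla v_h\|^2_{\mathrm L^2(\Omega)}+\beta_0\|v_h\|_{\mathrm L^2(\Omega)}^2\ge c\,h^2(\epsilon+\beta_0)\,|v|^2,
\]
with $c$ depending on $\Omega$ and the mesh constants. So the eigenvalues of $A$ have positive real parts, and $A$ is an M-matrix. Moreover $\|A\|\le C(\epsilon+h\|\bb\|_\infty+h^2\|\beta\|_\infty)$. Hence $\kappa\le Ch^{-2}\le CN$ uniformly in $\epsilon$, and $\LL\le C\log(N/\delta)$. The graph of $A$ is planar and has bounded degree. Apply \eqref{eq:bounds2} with $q=5$, together with \eqref{eq:storage}.
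\end{proof}

Quasi-uniformity and \eqref{eq:coercive} serve only to obtain an M-matrix and to bound $\kappa$. Theorem \ref{thm:main} applies to any scheme that yields an M-matrix with a bounded-degree graph drawn in the plane or on a fixed compact surface. Standard planar examples are two-point upwind finite volumes and the exponentially fitted scheme of \cite{XZ} on Delaunay meshes. Mesh grading, contrast, anisotropy and the P\'eclet number then enter the bounds only through $\log\kappa$.

\section{Conclusion}\label{sec:concl}

The principle of \cite{LB03,SAABC}, that clusters should follow the flow, extends to all M-matrices once streamlines are replaced by the branches of a random spanning tree. On bounded-degree graphs without large clique minors, it yields hierarchical approximations of the inverse and of the LU factors with polylogarithmic rank and sparsity constant. No regularity of the flow is needed, and the flow imposes no minimal size on the clusters. A large clique minor rules out such bounds for some choice of coefficients.

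Three questions remain open. The first concerns construction. The tree can be sampled with Wilson's algorithm \cite{Wilson}, but we have not bounded the cost of finding the layers and the partition, nor the error of an $\cH$-LU factorization computed in truncated arithmetic. The second is the optimal power of the logarithms. Our constants and exponents are large, and we have not tried to minimize them. The third is the extension to higher-order stabilized methods, where another structure will have to replace the sign condition.

\end{document}
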